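# Causal Structure Recovery of Nonlinear Dynamical Systems: When the FFT based Approach is Valid

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency-domain methods recover causal structure from time-series quickly, but their guarantees assume linear dynamics. Veedu, Melbourne and Salapaka asked whether frequency-domain independence can also describe nonlinear models. We answer this question for networks in which smooth nonlinear nodes interact through linear filters on an arbitrary directed graph, with feedback allowed under a small-gain condition.

The answer is governed by one number $\eta$, the largest response or cross-correlation that the links can produce at a single time lag. For every choice of nonlinearities, a linear model on the same graph reproduces both the power spectral density and the mean causal effects up to an error $C\eta^\theta$, with $\theta>0$. Conversely, some choice of nonlinearities makes the error at least $c\eta^6$, and on acyclic graphs this lower bound holds for every linear model. The nonlinearities need not be weak, and the network need not be large or random.

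We also show that $\eta\le CN^{-c}$ for typical links with order $N$ lags, which is the regime where the fast Fourier transform (FFT) is advantageous. In this regime, d-separation tests, Wiener projections and the single-door criterion remain valid for nonlinear networks. If the links are strictly causal and their average gains are bounded below, the entire directed graph is recovered from $O(N\log N)$ samples without estimating any nonlinearity.

## 1 Introduction and literature survey

Determining which time-series influence which others is a basic task in neuroscience, climate science and engineering. For linear time-invariant interactions there is an extensive frequency-domain theory. The inverse power spectral density (PSD) encodes conditional orthogonality [2]. Multivariate Wiener filters recover the moral graph [3], and in many physical networks their phases recover the skeleton [4]. Graphical criteria identify individual transfer functions [5, 6]. Veedu, Melbourne and Salapaka [1] treat each frequency as a static causal model and use the FFT to reduce the cost in the largest lag $N$ from $N^2$ to $\log N$. The first question they leave open is whether their frequency-domain notions of independence apply to nonlinear models.

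In general they do not. Two nonlinear nodes with a common input produce correlated distortions, which no linear filter of that input can remove (Example 1). Methods for nonlinear systems therefore fit nonlinear regressions [8], estimate directed information [9], or build the nonlinearities into the estimator [10]. Nonparametric versions of these methods become costly as the number of lags grows. Linear methods have been observed to work well on nonlinear data [11], but we know of no characterization of when they are correct.

Splitting a nonlinear element into an average gain and a residual goes back to Bussgang [12] and underlies the best linear approximation in system identification [13]. In a network, the difficulty is to show that the residuals of different nodes are uncorrelated. Linear response theories of neural networks take this as an approximation [14].

The closest earlier work concerns recurrent networks with independent random couplings and a number of nodes tending to infinity. Shen and Hu [15] proposed that such a network has the covariance of a linear one. Clark [16] derived this by the cavity method, including in chaotic regimes that we do not treat. Rigorous universality results for iterations with deterministic matrices [17, 18] also concern a limit of large dimension. Causal discovery needs a statement about a given graph, which may have three nodes, with given links.

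The main contributions of this article are as follows.

- We give a deterministic condition on the links under which every admissible nonlinear network is, in the frequency domain, close to a linear network on the same graph (Theorem 1).
- We prove that the condition is necessary (Theorem 2).
- We prove that typical long links satisfy it on every graph (Theorem 3).
- We transfer the linear inference methods to nonlinear networks, with finite-sample guarantees (Theorems 4 and 5).

*Notations:* $\hat x(\omega)=\sum_t x(t)e^{-i\omega t}$, and $*$ is convolution. A filter is identified with its transfer function. For a matrix function $A$, $\|A\|_2^2=\frac1{2\pi}\int_0^{2\pi}\|A(\omega)\|_F^2\,d\omega$, and $\|A\|_\infty$ is the essential supremum of its operator norm. The positive constants $c,C,\theta$ depend only on $n,b,\kappa$ from Section 2.2, and on $M$ where Assumption 3 is used. The constants $c,C$ may change from line to line. None of them depends on the lengths of the filters.

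## 2 Preliminaries

### 2.1 Linear Dynamic Influence Models (LDIM)

Let $G$ be a directed graph on $V=\{1,\dots,n\}$ without self-loops. Directed cycles are allowed. An LDIM on $G$ is a system $X=H*X+E$ in which $H_{kj}=0$ unless $j\to k$, and the PSD $\Phi_E$ is diagonal. Its response and spectrum are
$$\mathcal R=(I-H)^{-1},\qquad \Phi=\mathcal R\,\Phi_E\,\mathcal R^*.$$

A positive definite spectrum $\Phi$ defines the Wiener filters $W_{k\cdot S}=\Phi_{kS}\Phi_{SS}^{-1}$. The entry for node $j\in S$ is written $W_{k\cdot S}[j]$. It also defines the prediction-error filter $\mathcal P$, which minimizes $\int\operatorname{tr}(\mathcal P\Phi\mathcal P^*)$ subject to $\mathcal P-I$ being strictly causal. The off-diagonal support of $\mathcal P$ is the linear Granger causality graph [7]. We use d-separation in its usual sense, as in [1].

### 2.2 Nonlinear Dynamic Influence Models

Each link $e=(j\to k)$ has *head* $k$ and carries a real filter $h_e\in\ell^1(\mathbb Z)$. Let $w_k(t)$ be independent standard Gaussian variables. The model is
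$$U_e=h_e*X_j,\qquad X_k(t)=f_k\big(U_e(t-s),\,w_k(t-s):\ e\text{ has head }k,\ 0\le s\le\mu\big).\tag{1}$$
The node memory $\mu$ is finite but arbitrary. We write $U=\mathbf hX$, so the rows of $\mathbf h$ are indexed by links and its columns by nodes.

**Assumption 1 (small gain).** There is a nonnegative matrix $b$ of spectral radius less than one such that $\|\hat h_e\|_\infty\le b_{kj}$ for every link $e=(j\to k)$.

**Assumption 2 (admissible nodes).** Each $f_k$ is $C^3$, and $\sum_s\sup|\partial f_k/\partial U_e(t-s)|\le1$ for every incoming link $e$. The suprema of the absolute values of all partial derivatives of $f_k$ of orders one, two and three sum to at most $\kappa$, where $\kappa\ge n+1$.

On an acyclic graph, Assumption 1 allows links of any finite gain. The bound $1$ in Assumption 2 is a normalization. Saturations, interactions between parents, and colored, non-Gaussian or non-additive noise can all be represented by $f_k$.

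Write $D$ for the Jacobian of the right side of (1) with respect to $U$, evaluated along the solution.

**Lemma 1.** The model (1) has a unique square-integrable solution that is a time-invariant function of $w$. It has a PSD with $\|\Phi_X\|_\infty\le C$, and $(I-D\mathbf h)^{-1}$ has norm at most $C$ on $\ell^2$.

**Proof:** See Appendix B.

If a small probe is added to the node equations, the derivative of $X$ with respect to the probe is $(I-D\mathbf h)^{-1}$. The mean total causal effects therefore form the filter
$$\mathcal R_X=\mathbb E\,(I-D\mathbf h)^{-1}.$$
The **error** of an LDIM with spectrum $\Phi$ and response $\mathcal R$ is
$$\|\Phi_X-\Phi\|_2+\|\mathcal R_X-\mathcal R\|_2.\tag{2}$$
It measures both observational and interventional disagreement.

### 2.3 The Averaged LDIM

For $e=(j\to k)$, define
$$g_e(s)=\mathbb E\,\frac{\partial f_k}{\partial U_e(t-s)},\qquad \bar H_{kj}=\hat g_e\hat h_e,$$
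and set the other entries of $\bar H$ to zero. Thus $\bar H_{kj}$ is the average direct effect of $j$ on $k$. Let $E=X-\bar H*X$. The **averaged LDIM** has response and spectrum
$$\bar{\mathcal R}=(I-\bar H)^{-1},\qquad \bar\Phi=\bar{\mathcal R}\operatorname{diag}(\Phi_E)\bar{\mathcal R}^*.$$
It is an LDIM on $G$, obtained by discarding the correlations between residuals.

### 2.4 The Peak Index

Consider the linear networks that can be built on the links. For each link choose a real, causal, finitely supported filter $\lambda_e$ with $\sum_s|\lambda_e(s)|\le1$. Let $\Lambda$ apply $\lambda_e$ to link $e$ and add the result to its head. The filter
$$K^\Lambda=\mathbf h(I-\Lambda\mathbf h)^{-1}$$
has kernel $K^\Lambda_{em}(t)$, the response on link $e$ to an impulse at node $m$.

**Definition 1.** The **peak index** $\eta$ is the supremum of
$$|K^\Lambda_{em}(t)|\qquad\text{and}\qquad\Big|\sum_sK^\Lambda_{em}(t+s)K^\Lambda_{e'm}(s)\Big|\tag{3}$$
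over all $\Lambda$, nodes $m$, lags $t$ and links $e$, and, in the second expression, over links $e'$ whose head differs from that of $e$.

The index depends only on the links. A small index does not mean weak coupling, because a filter of unit energy can have all its taps of order $N^{-1/2}$.

**Example 1.** Let $X_1=w_1$. For $k=2,3$, let $U_k=h_k*X_1$ and $X_k=\frac12(U_k+\cos U_k)+w_k$. The processes $X_2$ and $X_3$ are independent given $X_1$. Their residuals after Wiener projection on $X_1$ are $\frac12\cos U_k+w_k$, with cross-covariance
$$\tfrac14e^{-(\|h_2\|_2^2+\|h_3\|_2^2)/2}\big(\cosh\rho(t)-1\big),\qquad \rho(t)=\sum_sh_2(t+s)h_3(s).$$
The squared norm of the partial cross-spectrum is therefore comparable to $\sum_t\rho(t)^4$. If both links are pure delays, a spurious dependence appears at every frequency. If $\rho$ is spread over many lags, this norm is small, although the distortion $\cos U_k$ retains its full power.

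## 3 Main Results

### 3.1 Nonlinear Networks with a Small Peak Index are LDIMs

**Theorem 1.** Under Assumptions 1 and 2,
$$\|\Phi_X-\bar\Phi\|_2+\|\mathcal R_X-\bar{\mathcal R}\|_2\le C\eta^\theta.$$
If $G$ is acyclic, one can take $\theta=1/2$.

**Proof:** See Appendix B.

In Example 1, the inputs to the nonlinearities are Gaussian. In a general network they are not, and with feedback each input depends on the distortion that it causes. We therefore work with the random Jacobian of the whole trajectory.

The proof uses Gaussian integration by parts and the Poincaré inequality, as in the resolvent method for random matrices [20]. These bound the fourth-power norm of a closed-loop Jacobian in terms of itself. The inequality closes when an auxiliary gain is small, and analytic continuation carries it to the true gain.

### 3.2 The Condition is Necessary

**Theorem 2.** For any links satisfying Assumption 1, there are admissible nodes for which the averaged LDIM has error at least $c\eta^6$. If $G$ is acyclic, there are admissible nodes for which every LDIM, on any graph with node set $V$, has error at least $c\eta^6$.

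**Proof:** See Appendix C.

Consider any sequence of link systems with fixed $n$ and $b$. By Theorems 1 and 2, the error of the averaged LDIM tends to zero uniformly over admissible nodes **if and only if** $\eta\to0$.

### 3.3 Typical Long Links have a Small Peak Index

We specify a long link through its FFT coefficients. Let $N$ be odd and $\omega_r=2\pi r/N$. For $e=(j\to k)$, fix arbitrary amplitudes $0\le a_e(r)\le b_{kj}$, and put
$$h_e(t)=\Big(1-\frac{|t-N|}{N}\Big)_+\ \frac2N\sum_{r=1}^{(N-1)/2}a_e(r)\cos\big(\omega_rt+\varphi_e(r)\big).\tag{4}$$
This filter is strictly causal and has fewer than $2N$ taps. For independent uniform phases, its expected energy is at least $\frac4{3N}\sum_ra_e(r)^2$, so the links do not weaken as $N$ grows. Long random filters were used as a model of generic linear mechanisms in [19].

**Theorem 3.** The links (4) satisfy Assumption 1. For every graph and all amplitudes, if the phases are independent and uniform, then with probability at least $1-1/N$,
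$$\eta\le CN^{-c}.$$
If $G$ is acyclic, the bound improves to $C\sqrt{\log N/N}$. In that case it also holds when links with the same head share their phases.

**Proof:** See Appendix D.

The event in Theorem 3 concerns only the links. The nonlinearities may be chosen adversarially afterwards.

### 3.4 Causal Inference on Nonlinear Networks

We use the nondegeneracy condition from the sample complexity analysis of [1].

**Assumption 3.** $\Phi_X(\omega)\succeq I/M$ for almost every $\omega$.

**Theorem 4.** Let Assumptions 1–3 hold. Compute $W$ and $\mathcal P$ from any PSD $\check\Phi$ with $\|\check\Phi-\Phi_X\|_\infty\le\nu\le1/(2M)$, and put $\epsilon=\eta^\theta+\nu$. Let $j\ne k$ and $S\subseteq V\setminus\{j,k\}$.

**(a) Wiener filters.** Every Wiener filter is within $C\epsilon$, in $\|\cdot\|_2$, of the corresponding filter of the averaged LDIM.

**(b) d-separation.** If $S$ d-separates $j$ and $k$, then $\|W_{k\cdot S\cup\{j\}}[j]\|_2\le C\epsilon$.

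**(c) Single-door.** Let $j\to k$ be a link. Suppose that $k$ lies on no directed cycle, that $S$ contains no descendant of $k$, and that $S$ d-separates $j$ and $k$ once this link is deleted. Then $\|W_{k\cdot S\cup\{j\}}[j]-\bar H_{kj}\|_2\le C\epsilon$.

**(d) Phase.** Suppose that links with the same head have equal phase modulo $\pi$ at each frequency, and that nodes use the link outputs only at lag $s=0$. If $j$ and $k$ are not adjacent, then $\|\operatorname{Im}W_{k\cdot V\setminus\{k\}}[j]\|_2\le C\epsilon$.

**(e) Directed graph.** If all links are strictly causal, then
$$c\|\bar H_{kj}\|_2-C\epsilon\ \le\ \|\mathcal P_{kj}\|_2\ \le\ C\|\bar H_{kj}\|_2+C\epsilon.$$
In particular, suppose that $\|\bar H_{kj}\|_2\ge\beta$ on every link and that $\epsilon/\beta$ is below a sufficiently small constant. Then thresholding $\|\mathcal P_{kj}\|_2$ returns $G$ exactly, including its cycles.

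**Proof:** See Appendix E.

Parts (b) and (c) use only the processes in $S\cup\{j,k\}$, so the other nodes may be hidden.

The independence notion of [1] concerns the distribution of the Fourier transforms. The next result measures its violation by the conditional mutual information $\mathcal I$.

**Corollary 1.** Let Assumptions 1–3 hold. For almost every $\omega$, the transform $T^{-1/2}\sum_{t=0}^{T-1}(X(t)-\mathbb EX(t))e^{-i\omega t}$ converges in distribution to a circular Gaussian vector $\hat X(\omega)$ with covariance $\Phi_X(\omega)$. If $S$ d-separates $j$ and $k$, then
$$\int_0^{2\pi}\mathcal I\big(\hat X_j(\omega);\hat X_k(\omega)\mid\hat X_S(\omega)\big)\,d\omega\le C\eta^{2\theta}.$$

**Proof:** See Appendix E.

## 4 Complexity Analysis

Subtract the sample mean from one trajectory of length $T=RN'$ and divide it into $R$ segments. Let $\hat X^r(\omega)$ be the Fourier transform of segment $r$, divided by $\sqrt{N'}$. Define
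$$\check\Phi(\omega)=\frac1R\sum_{r=1}^R\hat X^r(\omega)\hat X^r(\omega)^*.$$
The Wiener filters of $\check\Phi$ are the frequency-domain least squares estimates of [1].

**Theorem 5.** Let Assumptions 1 and 2 hold, with $\mu\le N$ and $h_e(t)=0$ for $|t|>2N$. Let $0<\nu,p<1/2$. If
$$N'\ge CN/\nu^2\qquad\text{and}\qquad R\ge C\nu^{-2}\log(N'/p),$$
then $\|\check\Phi-\Phi_X\|_\infty\le\nu$ with probability at least $1-p$.

**Corollary 2.** Fix $n,b,\kappa,M,\beta$, and let $N$ be sufficiently large. For all but a fraction $1/N$ of the phases in (4), the following holds. For all admissible nodes satisfying $\mu\le N$, Assumption 3, and $\|\bar H_{kj}\|_2\ge\beta$ on every link, the graph $G$ is recovered with probability at least $1-1/N$. The procedure uses $O(N\log N)$ samples and $O(N\log^2N)$ operations, and it does not know the functions $f_k$.

**Proof:** See Appendix F for both results.

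## 5 Limitations and Future Works

The exponents in Theorems 1 and 2 do not match. With feedback, $\theta$ can be small, and we have not tracked the dependence on $n$. When the only large peak is a signal returning to its own node, Theorem 2 excludes the averaged LDIM but not every LDIM. Networks that violate the small-gain condition are not covered.

The errors are averaged over frequency. They control most frequencies but not an arbitrary one: in Example 1, the partial cross-spectrum at $\omega=0$ is comparable to $\sum_t\rho(t)^2$, which need not be small. Finally, a link with zero average gain, as can occur with an even nonlinearity, is absent from the averaged LDIM.

## Conclusions

We characterized the link systems on which admissible nonlinear networks are described in the frequency domain by their averaged linear model. The condition is that no single lag carries a substantial response or a substantial correlation between different nodes. Typical long links satisfy it. For such links, FFT based causal inference applies to nonlinear networks without change.

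# Appendix

**Table of Contents**

- Gaussian calculus for stationary matrices – Appendix A
- Proofs of Lemma 1 and Theorem 1 – Appendix B
- Proof of Theorem 2 – Appendix C
- Proof of Theorem 3 – Appendix D
- Proofs of Theorem 4 and Corollary 1 – Appendix E
- Proofs of Theorem 5 and Corollary 2 – Appendix F

## A Gaussian Calculus for Stationary Matrices

### A.1 Standard facts

Let $\zeta$ be a countable family of independent standard Gaussians. A function of $\zeta$ is called differentiable if it lies in the Gaussian Sobolev space $\mathbb D^{1,2}$. A superscript $u\in[0,1]$ denotes evaluation at $u\zeta+\sqrt{1-u^2}\,\zeta^\#$, where $\zeta^\#$ is an independent copy. A tilde denotes centering: $\tilde F=F-\mathbb EF$.

We use the following facts for differentiable functions [21, 22].

- **(G1)** $\operatorname{Cov}(F_1,F_2)=\int_0^1\mathbb E\langle(\nabla F_1)^u,\nabla F_2\rangle\,du$.
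- **(G2)** $\mathbb E\tilde F^4\le C\,\mathbb E|\nabla F|^4$.
- **(G3)** If $|\nabla F|\le\sigma$ almost surely, then $\mathbb P(|\tilde F|>x)\le2e^{-cx^2/\sigma^2}$.
- **(G4)** The chain rule holds for $C^1$ functions with bounded derivatives, and the resulting gradient bound holds for Lipschitz functions. An $L^2$ limit of functions whose gradients are bounded in $L^2$ is differentiable, and the gradients converge weakly.

### A.2 Matrix norms

Our matrices have rows and columns indexed by (node or link, time), and their entries are functions of $\zeta$. They are *stationary*: shifting $\zeta$ in time shifts both time indices. Let $\|A\|$ be the essential supremum of the operator norm on $\ell^2$. For $p=2,4$, put
$$|A|_p^p=\mathbb E\sum_{i\text{ at time }0}\ \sum_j|A_{ij}|^p.$$
Write $\circ$ for the entrywise product. Then:

- **(N1)** $|A^T|_p=|A|_p$, $|\mathbb EA|_p\le|A|_p$, and $|A|_p\le C\|A\|$.
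- **(N2)** $|A_1AA_2|_2\le\|A_1\|\,|A|_2\,\|A_2\|$.
- **(N3)** $|A_1\circ A_2|_2\le|A_1|_4|A_2|_4$. The absolute row and column sums of $A_1\circ A_2$, and hence its operator norm, are at most $\|A_1\|\|A_2\|$.
- **(N4)** A deterministic $A$ is a filter, and $|A|_4\le|A|_2=\|A\|_2$.

The transposition identity is stationarity. Right multiplication in (N2) is bounded row by row, and left multiplication follows by transposition. The other statements follow from the Jensen and Cauchy–Schwarz inequalities, the Schur test and Parseval's identity.

### A.3 Local matrices

A *selection* is a deterministic stationary zero-one matrix with at most one nonzero entry in each row and column. Multiplication by a selection does not increase $|\cdot|_4$.

For a diagonal matrix $Y$, let $\nabla Y$ be the Jacobian of its diagonal, and put $|Y|_*=\|Y\|+\|\nabla Y\|$. A matrix is *local* if it can be written as
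$$L=\sum_rY_rS_r,\qquad\sum_r|Y_r|_*<\infty,$$
with $Y_r$ diagonal and $S_r$ selections. Let $|L|_*$ be the infimum of this sum.

Since $SY=(SYS^T)S$ for a selection $S$, products and transposes of local matrices are local. They satisfy $|L_1L_2|_*\le|L_1|_*|L_2|_*$ and $|L^T|_*\le|L|_*$. For a deterministic filter, $|L|_*$ is at most the absolute sum of its kernel.

Below, $d$ denotes the derivative in any one coordinate of $\zeta$.

**Lemma 2.** Suppose $dF=\sum_rA_r\,dY_r\,B_r$, where the $Y_r$ are diagonal, $\sum_r|Y_r|_*<\infty$, and $\|A_r\|,\|B_r\|\le C$. Then
$$|\tilde F|_4\le C\sum_r|Y_r|_*\min(|A_r|_4,|B_r|_4).\tag{5}$$
For diagonal $Y$ with $|Y|_*<\infty$,
$$\mathbb E[\tilde YF]=\sum_r\int_0^1\mathbb E\Big[\Big(\big((\nabla Y)^u(\nabla Y_r)^T\big)\circ A_r\Big)B_r\Big]du,\tag{6}$$
and the $r$th term has $|\cdot|_2$ norm at most $C|Y|_*|Y_r|_*|A_r|_4$. Consequently, for local $L$,
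$$|\mathbb E[\tilde LF]|_2\le C|L|_*\sum_r|Y_r|_*|A_r|_4.\tag{7}$$

**Proof:** The $r$th term contributes $\sum_m(A_r)_{im}(B_r)_{mj}\nabla(Y_r)_{mm}$ to $\nabla F_{ij}$. Its squared length is at most $|Y_r|_*^2$ times the $(i,j)$ entry of $(A_r\circ A_r)(B_r\circ B_r)$. By (N2) and (N3),
$$|(A_r\circ A_r)(B_r\circ B_r)|_2\le C\min(|A_r|_4,|B_r|_4)^2.$$
Now (G2) and Minkowski's inequality give (5).

Applying (G1) to $Y_{ii}$ and $F_{ij}$ gives (6). Its terms are bounded by (N1)–(N3), because $(\nabla Y)^u(\nabla Y_r)^T$ has operator norm at most $|Y|_*|Y_r|_*$. For (7), expand $L$ into terms $YS$ and apply (6) to $SF$. ∎

### A.4 Continuation

**Lemma 3.** Let $F(z)=\sum_pF_pz^p$ take values in a Banach space, with $\|F_p\|\le C(p+1)\gamma^p$ and $0<\gamma<1$. Suppose $\|F(z)\|\le x\le C$ on $[-r,r]$, where $0<r<1$. Then $\|F(z)\|\le C'x^\vartheta$ on $[-1,1]$, where $C'$ and $\vartheta\in(0,1]$ depend only on $r,\gamma,C$. For polynomials of bounded degree, one can take $\vartheta=1$, with $C'$ depending also on the degree.

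**Proof:** Complexify the space and substitute $z=r(v+v^{-1})/2$. Choose $1<R_1<R_2$ so that $v=R_1$ gives $z=1$ and $v=R_2$ gives $z=(1+\gamma^{-1})/2$.

The resulting function is analytic and bounded on $1\le|v|\le R_2$, and has norm at most $x$ on $|v|=1$. Every $z\in[-1,1]$ has a preimage with $1\le|v|\le R_1$. Hadamard's three-circles theorem gives the claim with $\vartheta=1-\log R_1/\log R_2$. For polynomials, use Lagrange interpolation on $[-r,r]$. ∎

## B Proofs of Lemma 1 and Theorem 1

### B.1 Proof of Lemma 1

Fix $\gamma<1$ larger than the spectral radius of $b$, so that $\|b^p\|\le C\gamma^p$.

Apply the map (1) to two square-integrable, time-invariant functions of $w$. The vector of $L^2$ distances between the outputs is at most $b$ times the vector of distances between the inputs. Hence Picard iteration converges to a unique solution.

For an argument $a$ of $f_k$, let $S_a$ be the selection that copies that argument at time $t$ to position $(k,t)$. Let $D_a$ be diagonal, with entries $\partial_af_k$ at node $k$ and zero at other nodes. Define $D_{aa'}$ similarly from second derivatives. Then
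$$D=\sum_{a\text{ link}}D_aS_a,\qquad B:=\sum_{a\text{ noise}}D_aS_a,\qquad g:=\mathbb ED,\qquad \bar H=g\mathbf h.$$
The $(k,j)$ block of $D\mathbf h$ has norm at most $b_{kj}$. Thus $\|(D\mathbf h)^p\|\le C\gamma^p$. The same holds with $g$ or $\Lambda$ in place of $D$.

The same block bounds show that the Picard iterates started at zero have uniformly bounded Jacobians in $w$. By (G4), $X$ is differentiable with a bounded Jacobian, and $\nabla X=D\mathbf h\nabla X+B$. Therefore
$$\nabla X=(I-D\mathbf h)^{-1}B.\tag{8}$$
By (G1), the covariance operator of $X$ has norm at most $C$. Hence $\Phi_X$ exists and is bounded by $C$. ∎

### B.2 Notation for Theorem 1

Keep the solution, and hence $D$ and $B$, fixed. For $z\in[-1,1]$, define
$$Q_z=\mathbf h(I-zD\mathbf h)^{-1},\qquad K_z=K^{zg},\qquad P_z=Q_zB.$$
The resolvent identity reads
$$Q_z=K_z+zK_z\tilde DQ_z.\tag{9}$$

Set $J_{a,z}=zS_aP_z$ for a link argument and $J_{a,z}=S_a$ for a noise argument. By (8), $J_{a,1}$ is the Jacobian of argument $a$. All these matrices have operator norm at most $C$, and
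$$dQ_z=zQ_z\,dD\,Q_z,\qquad dP_z=\sum_aQ_z\,dD_a\,J_{a,z},\qquad\nabla D_a=\sum_{a'}D_{aa'}J_{a',1}.\tag{10}$$
To justify differentiation, expand $Q_z$ in its Neumann series. The entries of each term are absolutely convergent sums, and their gradients are bounded by $C(p+1)\gamma^p$ in term $p$. Thus (G4) applies. The same argument applies to the products below.

The last identity in (10), its analogue for $D_{aa'}$, and Assumption 2 give
$$\sum_a|D_a|_*+\sum_{a,a'}|D_{aa'}|_*\le C.\tag{11}$$
In particular, $D$, $\tilde D$ and $B$ are local with bounded $|\cdot|_*$ norm.

Put $\varepsilon=\sqrt\eta$, and note that $\eta\le C$. A filter of bounded operator norm whose kernel entries are $O(\eta)$ has $|\cdot|_4$ norm $O(\varepsilon)$. Hence $|K_z|_4\le C\varepsilon$.

### B.3 The response

Lemma 2, (10) and (11) give
$$|\tilde Q_z|_4+|\mathbb E[\tilde DQ_z]|_2\le C|z|\,|Q_z|_4.\tag{12}$$
Taking expectations in (9), we obtain
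$$|\mathbb EQ_z-K_z|_2\le C|z|\,|Q_z|_4.\tag{13}$$
By (N4), it follows that $|Q_z|_4\le C\varepsilon+C|z||Q_z|_4$.

For $|z|$ below a small constant, the last term can be absorbed, so $|Q_z|_4\le C\varepsilon$. Lemma 3 now gives
$$|Q_z|_4\le C\delta\quad\text{on }[-1,1],\qquad\delta:=\varepsilon^\vartheta.\tag{14}$$

Since $\mathcal R_X=I+\mathbb E[DQ_1]$ and $\bar{\mathcal R}=I+gK_1$, equations (12)–(14) imply
$$\|\mathcal R_X-\bar{\mathcal R}\|_2\le C\delta.\tag{15}$$

For any local $L$, every term of $d(Q_zL)=zQ_z\,dD\,Q_zL+Q_z\,dL$ has left factor $Q_z$. Thus (7) also gives
$$|\mathbb E[\tilde DQ_zL]|_2\le C\delta|L|_*.\tag{16}$$

We will evaluate the network at several correlated standard Gaussian copies of $w$, each a linear combination of independent copies. Differentiating with respect to the independent copies does not increase $|\cdot|_*$. Therefore (16) remains valid when $\tilde D$ and $Q_z$ are evaluated at one copy and $L$ depends on all of them.

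### B.4 A decoupling estimate

Fix $\alpha\in[0,1]$. A prime denotes evaluation at $w'=\alpha w+\sqrt{1-\alpha^2}\,w^\dagger$, with $w^\dagger$ an independent copy. Take $\zeta=(w,w^\dagger)$ and put
$$\Gamma_z=P_zP_z'^T.$$
All bounds below are uniform in $\alpha$.

By (10), each term of $d\Gamma_z$ has left factor $Q_z$ or right factor $Q_z'^T$. Hence (5) and (14) give
$$|\tilde\Gamma_z|_4\le C\delta.\tag{17}$$
The same argument shows that
$$|F_1F_2^T-\mathbb E[F_1F_2^T]|_4\le C\delta\tag{18}$$
whenever each $F_i$ has the form $S_aP_z$ or $J_{a,z}$. The two factors may use different values of $z$ and different copies of $w$.

**Lemma 4.** $|\mathbb E[\tilde D\,\tilde\Gamma_z\,\tilde D'^T]|_2\le C\delta$ for $z\in[-1,1]$.

**Proof:** Put $F=\tilde\Gamma_z\tilde D'^T$. By (10),
$$dF=\tilde\Gamma_z\,dD'^T+\sum_aQ_z\,dD_a\,J_{a,z}P_z'^T\tilde D'^T+\sum_aP_zJ_{a,z}'^T\,dD_a'\,Q_z'^T\tilde D'^T.$$
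Write $\mathbb E[\tilde DF]=\sum_{a_1\text{ link}}\mathbb E[\tilde D_{a_1}S_{a_1}F]$ and apply (6).

The first two groups of terms in $dF$ have left factors $\tilde\Gamma_z$ and $Q_z$. By (11), (14) and (17), they contribute at most $C\delta$.

For the third group, the chain rule gives
$$(\nabla_\zeta D_{a_1})^u(\nabla_\zeta D'_{a_2})^T=\alpha\sum_{a_3,a_4}D^u_{a_1a_3}\,J^u_{a_3,1}J_{a_4,1}'^T\,D'_{a_2a_4}.$$
Diagonal factors can be moved outside an entrywise product. The contribution of the third group is therefore
$$\alpha\sum_{a_1,\dots,a_4}\int_0^1\mathbb E\big[D^u_{a_1a_3}(A_1\circ A_2)D'_{a_2a_4}\,Q_z'^T\tilde D'^T\big]du,\tag{19}$$
where
$$A_1=J^u_{a_3,1}J_{a_4,1}'^T,\qquad A_2=S_{a_1}P_zJ_{a_2,z}'^T.$$

Let $A=\mathbb EA_1\circ\mathbb EA_2$. By (18) and (N3), $|A_1\circ A_2-A|_2\le C\delta$. Replacing $A_1\circ A_2$ by $A$ in (19) thus costs at most $C\delta$, by (N2) and (11).

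By (N3), the deterministic filter $A$ has a kernel of absolute sum at most $C$. Hence $L=D^u_{a_1a_3}AD'_{a_2a_4}$ is local, with $|L|_*\le C|D_{a_1a_3}|_*|D_{a_2a_4}|_*$. The remaining expectation is the transpose of $\mathbb E[\tilde D'Q_z'L^T]$. Apply (16) and sum using (11). ∎

### B.5 The spectrum

For a node-indexed matrix, let $\operatorname{off}$ delete the blocks between a node and itself. For a link-indexed matrix, let it delete the blocks between links with the same head. Put $\operatorname{dg}F=F-\operatorname{off}F$.

Define
$$\Xi_z=B+z\tilde DP_z,\qquad\Psi_z=\mathbb E[\Xi_z\Xi_z'^T],\qquad\bar\Gamma_z=\mathbb E\Gamma_z.$$
By (9), $P_z=K_z\Xi_z$, so
$$\bar\Gamma_z=K_z\Psi_zK_z^T.\tag{20}$$
The residual $E=X-g\mathbf hX$ has Jacobian $\Xi_1$. By (G1), its covariance operator is $\int_0^1\Psi_1\,d\alpha$. It remains to bound $\operatorname{off}\Psi_1$.

Expand $\Xi_z\Xi_z'^T$. Bound the expectations of the two mixed terms by (16), with $L=BB'^T$ and its transpose. Lemma 4 then gives
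$$\big|\Psi_z-\mathbb E[BB'^T]-z^2\,\mathbb E[\tilde D\bar\Gamma_z\tilde D'^T]\big|_2\le C\delta.\tag{21}$$

For deterministic $F$,
$$\mathbb E[\tilde DF\tilde D'^T]=\sum_{a_1,a_2\text{ link}}\mathcal C_{a_1a_2}\circ(S_{a_1}FS_{a_2}^T),\tag{22}$$
where $\mathcal C_{a_1a_2}$ is the cross-covariance of the diagonals of $D_{a_1}$ and $D'_{a_2}$. By (G1), $\|\mathcal C_{a_1a_2}\|\le|D_{a_1}|_*|D_{a_2}|_*$.

Set
$$\Theta_z=\mathbb E[BB'^T]+z^2\,\mathbb E[\tilde D(\operatorname{dg}\bar\Gamma_z)\tilde D'^T].$$
This filter is diagonal in the nodes. By (22), (11) and (N3), its kernel has absolute sum at most $C$. Applying (22) to $\operatorname{off}\bar\Gamma_z$ and using (21), we get
$$|\Psi_z-\Theta_z|_2\le C\delta+Cz^2|\operatorname{off}\bar\Gamma_z|_4.\tag{23}$$

For links $e,e'$ with different heads, the corresponding entry of $K_z\Theta_zK_z^T$ is a sum over nodes $m$. Each term is the convolution of $(\Theta_z)_{mm}$ with a cross-correlation of the form in (3). Its kernel is therefore bounded by $C\eta$, and
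$$|\operatorname{off}(K_z\Theta_zK_z^T)|_4\le C\varepsilon\le C\delta.$$
Combining this with (20), (23), (N2) and (N4) yields
$$|\operatorname{off}\bar\Gamma_z|_4\le C\delta+Cz^2|\operatorname{off}\bar\Gamma_z|_4.$$

For small $|z|$, absorb the last term. The power series of $\operatorname{off}\bar\Gamma_z$ has coefficients bounded by $C(p+1)\gamma^p$, so Lemma 3 gives $|\operatorname{off}\bar\Gamma_1|_4\le C\delta^{\vartheta'}$. By (23), $|\operatorname{off}\Psi_1|_2\le C\delta^{\vartheta'}$.

Integrating in $\alpha$ gives the same bound for $\|\operatorname{off}\Phi_E\|_2$. Finally,
$$\Phi_X-\bar\Phi=\bar{\mathcal R}(\operatorname{off}\Phi_E)\bar{\mathcal R}^*.$$
Together with (15), this proves Theorem 1 with $\theta=\vartheta\vartheta'/2$.

If $G$ is acyclic, $Q_z$ and $\bar\Gamma_z$ are polynomials of degree at most $2n$. Then $\vartheta=\vartheta'=1$. ∎

## C Proof of Theorem 2

Assume $\eta>0$. Choose $\Lambda$, a node $m$, a lag $t_0$ and an expression in (3) whose signed value $\rho$ satisfies $|\rho|\ge\eta/2$. Write $K=K^\Lambda$, and let $k$ be the head of $e$. In this appendix, $\delta>0$ is a small parameter and $\mathbf 1_m$ is a coordinate vector.

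Both constructions below have $\|D-\Lambda\|\le C\delta$. Expanding the resolvent around $g$, and using $\mathbb E\tilde D=0$ and $\mathbf h\bar{\mathcal R}=K+O(\delta)$, gives
$$\mathcal R_X=\bar{\mathcal R}(I+\Sigma K)+O(\delta^3),\qquad\Sigma:=\mathbb E[\tilde DK\tilde D]=O(\delta^2),\tag{24}$$
in operator norm.

**Case 1: $\rho$ is a cross-correlation, or $\rho=K_{em}(t_0)$ with $k\ne m$.**

Set $Z_k=U_e$. For a cross-correlation, let $l$ be the head of $e'$ and set $Z_l=U_{e'}$. Otherwise let $l=m$ and $Z_l=w_m$. In both cases $k\ne l$. For a large delay $\tau$, consider
$$X(t)=(1-\delta)(\Lambda U)(t)+\mathbf 1_mw_m(t)+\delta\sum_{v\in\{k,l\}}\mathbf 1_v\cos Z_v(t-\tau).$$
These nodes are admissible for $\delta\le1/3$. All $O(\cdot)$ bounds below are uniform in $\tau$.

At $\delta=0$, the signals $Z_k^0,Z_l^0$ are centered and jointly Gaussian. They have bounded variances and $\operatorname{Cov}(Z_k^0(t_0),Z_l^0(0))=\rho$. Also, $Z_v=Z_v^0+O(\delta)$ in $L^2$.

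The residual is
$$E(t)=\mathbf 1_mw_m(t)+\delta\sum_{v\in\{k,l\}}\mathbf 1_v\phi_v(t-\tau),\qquad\phi_v=\cos Z_v+(\mathbb E\sin Z_v)Z_v,$$
where the last term is omitted when $Z_v=w_m$. Since $\mathbb E\sin Z_v^0=0$, we have $\phi_v=\cos Z_v^0+O(\delta)$ in $L^2$.

Let $Y=\mathcal R_X^{-1}\tilde X$. By (24),
$$Y=\tilde E-\Sigma K\mathbf 1_mw_m+O(\delta^3)\quad\text{in }L^2.$$
We compute $\operatorname{Cov}(Y_k(t_0),Y_l(0))$. By the Gaussian formula used in Example 1, the two $\phi$ terms contribute at least
$$c\delta^2(\cosh\rho-1)-C\delta^3.$$
Apart from $O(\delta^3)$, the other terms pair $w_m$ with $\Sigma K\mathbf 1_mw_m$, or with $\delta\phi_v$ for $v\ne m$. Let $\mathsf k(t)$ be the absolute sum of the entries of $K(t)$. It lies in $\ell^2$, so $\mathsf k$ and $\mathsf k*\mathsf k$ tend to zero at infinity.

- Each factor $\tilde D$ contains the delay $\tau$. Hence the first pairing is bounded by $C\delta^2(\mathsf k*\mathsf k)(\pm t_0-2\tau)$, which tends to zero.
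- By Gaussian integration by parts, the second pairing is at most $2\delta$ times the mean absolute value of an entry of $\nabla U$ at lag $s=\pm t_0-\tau$. With $B^0$ the value of $B$ at $\delta=0$,
 $$\nabla U=KB+K(D-\Lambda)KB^0+O(\delta^2).$$
 The displayed terms are bounded by the values at $s$ or $s-\tau$ of $\mathsf k$, $\mathsf k*\mathsf k$ and the kernel of $K\Lambda K$, up to constants. These tend to zero as $\tau\to\infty$.

For sufficiently large $\tau$, the covariance is thus at least $c\delta^2\rho^2-C\delta^3$. Take $\delta$ to be a small constant multiple of $\rho^2$. Parseval's identity gives
$$\|\operatorname{off}(\mathcal R_X^{-1}\Phi_X\mathcal R_X^{-*})\|_2\ge c\rho^6.\tag{25}$$

Now let $(\Phi,\mathcal R)$ belong to any LDIM. At almost every frequency,
$$\|\operatorname{off}(\mathcal R_X^{-1}\Phi_X\mathcal R_X^{-*})\|_F\le C\big(\|\Phi_X-\Phi\|_F+\|\mathcal R_X-\mathcal R\|_F\big).$$
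Indeed, if $\|\mathcal R_X-\mathcal R\|_F$ is below a small constant, both inverses are bounded, and the inequality follows because $\mathcal R^{-1}\Phi\mathcal R^{-*}$ is diagonal. Otherwise it holds because its left side is bounded. By (25), every LDIM has error at least $c\rho^6$.

**Case 2: $\rho=K_{em}(t_0)$ with $k=m$.**

This case requires a directed cycle. Put $\xi(t)=\sin w_m(t)+\sin w_m(t-|t_0|)$. It is centered, and its autocovariance $r$ is nonnegative with $r(t_0)\ge c$. For small $\delta$, the network
$$X(t)=(1-2\delta)(\Lambda U)(t)+\delta\mathbf 1_m\xi(t)\sin U_e(t)$$
is admissible. Its solution is $X=0$, and $\tilde D$ multiplies link $e$ by $\delta\xi$.

Write $a(t)=K_{em}(t)$ and $\sigma(t)=r(t)a(t)$. The $(m,m)$ entry of $\Sigma K$ is $\delta^2\hat\sigma\hat a$. Moreover,
$$\|\hat\sigma\hat a\|_2\ge\Big|\frac1{2\pi}\int\hat\sigma\,\overline{\hat a}\Big|=\sum_tr(t)a(t)^2\ge c\rho^2.$$
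By (24), $\|\mathcal R_X-\bar{\mathcal R}\|_2\ge c\delta^2\rho^2-C\delta^3$. The same choice of $\delta$ gives $c\rho^6$. ∎

## D Proof of Theorem 3

Let $F_N(x)=\sum_{|t|<N}(1-|t|/N)e^{-ixt}\ge0$ be the Fejér kernel. Then
$$\hat h_e(\omega)=\frac{e^{-i\omega N}}N\sum_ra_e(r)\Big[e^{i\varphi_e(r)}F_N(\omega-\omega_r)+e^{-i\varphi_e(r)}F_N(\omega+\omega_r)\Big].\tag{26}$$
Since $N^{-1}\sum_{r\bmod N}F_N(\omega-\omega_r)=1$, Assumption 1 holds.

**Reduction to monomials.** Expand $K^\Lambda$ as a sum over directed walks. Discarding walks longer than $\ell\ge1$ changes (3) by at most $C\gamma^\ell$. At most $C^\ell$ terms remain. Each is a filter of $\ell^1$ norm at most one, formed from the $\lambda_e$, times a monomial
$$\Pi=\prod_e\hat h_e^{\,p_e}\,\overline{\hat h_e}^{\,q_e}$$
of degree at most $2\ell$.

In every such monomial, $p\ne q$. For a single walk, $q=0$ and $p\ne0$. Two walks with the same start and different ends also have different edge counts, since the start and the edge counts determine the end. It suffices to bound the Fourier coefficients of these monomials, which do not involve $\Lambda$.

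**Means.** Choose $e$ with $p_e\ne q_e$ and add $\varphi=\pi/(p_e-q_e)$ to all its phases. This preserves their distribution. On $(0,\pi)$, it multiplies $\hat h_e$ by $e^{i\varphi}$, up to an error at most $CN^{-1}\sum_rF_N(\omega+\omega_r)$.

We have
$$\int_0^\pi F_N(\omega+\omega_r)\,d\omega\le\frac{C}{N\operatorname{dist}(\omega_r,\{0,\pi\})},$$
so the integral of the error is $O(\log N/N)$. Thus $\Pi$ changes sign up to an $L^1$ error $C^\ell\log N/N$ on $(0,\pi)$. By conjugate symmetry, the same holds on the other half of the circle. Every Fourier coefficient of $\mathbb E\Pi$ is therefore at most $C^\ell\log N/N$ in absolute value.

**Fluctuations.** By (26), changing one phase changes $\hat h_e$ by $O(1/N)$ in $L^1$. It changes each coefficient of $\Pi$ by at most $C^\ell/N$. There are at most $n^2N$ phases, and at most $C^\ell N$ coefficients to consider over all monomials.

McDiarmid's inequality and a union bound show that, with probability at least $1-1/N$, all these coefficients are at most $C^\ell\sqrt{\log N/N}$, after enlarging $C$. Hence
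$$\eta\le C^\ell\sqrt{\log N/N}+C\gamma^\ell.$$
Taking $\ell=\lceil c\log N\rceil$ with $c$ small proves the general bound.

For an acyclic graph, take $\ell=n$; there is no discarded tail. Suppose now that links with the same head share phases. Among the ends of the one or two walks, take the latest in a topological order. Exactly one factor of $\Pi$ has this head. Adding $\pi$ to its phases changes the sign of $\Pi$, so $\mathbb E\Pi=0$. The fluctuation bound is unchanged. ∎

## E Proofs of Theorem 4 and Corollary 1

Both $I-\bar H$ and its inverse are bounded. By Lemma 1 and Assumption 3, the spectra $\Phi_X$, $\Phi_E$, $\operatorname{diag}\Phi_E$, $\bar\Phi$ and $\check\Phi$ all lie between $cI$ and $CI$. Theorem 1 gives $\|\check\Phi-\bar\Phi\|_2\le C\epsilon$. Write $\psi_k=(\Phi_E)_{kk}$.

**(a)** The map $\Phi\mapsto\Phi_{kS}\Phi_{SS}^{-1}$ is Lipschitz on matrices between $cI$ and $CI$.

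For (b)–(d), it now suffices to verify the exact statements for the averaged LDIM. They are known [1, 4, 5], and we include short proofs.

**(b)** Let $\mathcal A$ consist of $S\cup\{j,k\}$ and its ancestors. Then
$$\bar\Phi_{\mathcal A\mathcal A}^{-1}=(I-\bar H_{\mathcal A\mathcal A})^*\operatorname{diag}(\psi_l^{-1})_{l\in\mathcal A}(I-\bar H_{\mathcal A\mathcal A}).$$
Its off-diagonal entries vanish outside the moral graph of $G$ restricted to $\mathcal A$. The d-separation statement is equivalent to separation by $S$ in that moral graph, also when $G$ has cycles [23].

Thus the submatrix indexed by $\mathcal A\setminus S$ is block diagonal, with $j$ and $k$ in different blocks. The Schur complement onto $S\cup\{j,k\}$ has zero $(k,j)$ entry, so the Wiener coefficient vanishes.

**(c)** Neither $S$ nor the parents of $k$ contain a descendant of $k$. In the averaged LDIM, $(X_k-\bar H_{kj}*X_j,X_j,X_S)$ therefore has the spectrum of $(X_k,X_j,X_S)$ in the model with the link deleted. Apply (b) and linearity of projection.

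**(d)** The gains $\hat g_e$ are real constants. For nonadjacent $j,k$, the entry
$$(\bar\Phi^{-1})_{kj}=\sum_l\bar H_{lk}^{\,*}\bar H_{lj}/\psi_l$$
is real. The Wiener coefficient is $-(\bar\Phi^{-1})_{kj}/(\bar\Phi^{-1})_{kk}$, which is also real.

**(e)** Let $p_k$ be the scalar prediction-error filter of $\psi_k$. By scalar spectral factorization, $p_k$ and $p_k^{-1}$ are causal, and $|p_k|^2\psi_k$ is a constant $\sigma_k^2\in[c,C]$. Hence $c\le|p_k|\le C$.

Put $\bar{\mathcal P}=\operatorname{diag}(p_k)(I-\bar H)$. It is causal, has leading coefficient $I$, and has a bounded causal inverse. Since $\bar{\mathcal P}\bar\Phi=\operatorname{diag}(\sigma_k^2)\bar{\mathcal P}^{-*}$ has no positive lags, $\bar{\mathcal P}$ is the prediction-error filter of $\bar\Phi$.

The difference $A=\mathcal P-\bar{\mathcal P}$ is strictly causal. The two sets of normal equations give
$$\int\operatorname{tr}(A\check\Phi A^*)=-\int\operatorname{tr}\big(\bar{\mathcal P}(\check\Phi-\bar\Phi)A^*\big).$$
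Thus $\|A\|_2\le C\epsilon$. Since $\bar{\mathcal P}_{kj}=-p_k\bar H_{kj}$, the claim follows. ∎

**Proof of Corollary 1.** The limit statement is of the type proved in [24]. Let $X^{[m]}(t)$ be the conditional expectation of $X(t)$ given $w(s)$ for $|s-t|\le m$. This process is $2m$-dependent. For $\omega\notin\pi\mathbb Z$, the central limit theorem for finitely dependent variables gives a circular Gaussian limit for its centered transform.

The PSD of $X-X^{[m]}$ tends to zero in $L^1$, and hence almost everywhere along a subsequence. By the Fejér–Lebesgue theorem, the covariances of the transforms of $X$ and of these differences converge to their PSDs almost everywhere. Letting $T\to\infty$ and then $m\to\infty$ proves the limit statement.

For the limiting Gaussian vector, the conditional mutual information is $-\log(1-|\varrho|^2)$, where $\varrho$ is the partial correlation. The eigenvalue bounds give $1-|\varrho|^2\ge c$ and $|\varrho|\le C|W_{k\cdot S\cup\{j\}}[j]|$. Apply (b) with $\nu=0$. ∎

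## F Proofs of Theorem 5 and Corollary 2

First center the data by the true mean.

**Bias.** By (8) and (G1), the covariance operator of $X$ is
$$\sum_{a,a'\ge0}\int_0^1\mathbb E\big[(D\mathbf h)^aB\,\big((D'\mathbf h)^{a'}B'\big)^T\big]\,d\alpha.$$
The $(a,a')$ term is a trigonometric polynomial of degree at most $3(a+a'+1)N$, with supremum norm at most $C\gamma^{a+a'}$. By Bernstein's inequality, $\Phi_X$ is $CN$-Lipschitz. Since $\mathbb E\check\Phi$ is its Fejér mean,
$$\|\mathbb E\check\Phi-\Phi_X\|_\infty\le C\int_{-\pi}^{\pi}F_{N'}(x)\min(1,N|x|)\,dx\le C\sqrt{N/N'}.$$

**Fluctuations.** Fix $\omega$ and a unit vector $v$. The variable $Y=(v^*\check\Phi(\omega)v)^{1/2}$ is $R^{-1/2}$-Lipschitz in the trajectory. By (8), $|\nabla Y|\le C/\sqrt R$. Also $\mathbb EY^2\le C$. Thus (G3) gives
$$\mathbb P\big(|Y^2-\mathbb EY^2|>c\nu\big)\le Ce^{-c'R\nu^2}.$$
By polarization, $O(n^2)$ vectors $v$ determine all matrix entries. The difference $\check\Phi-\mathbb E\check\Phi$ has degree less than $N'$. By Bernstein's inequality, its supremum is at most twice its maximum on a grid of $8N'$ frequencies. A union bound shows that it is at most $\nu/3$, with probability at least $1-p/2$.

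**Sample mean.** By (G3), the sample mean has error at most $C\sqrt{\log(4n/p)/T}$ with probability at least $1-p/2$. This changes each segment transform by at most $\sqrt{N'}$ times that amount. For large enough constants in Theorem 5, the resulting change in $\check\Phi$ and the bias are each at most $\nu/3$. ∎

**Proof of Corollary 2.** Choose a constant $\nu$ small relative to $\beta$ and $1/M$, and let $p=1/N$. For large $N$, Theorems 3 and 5 give the hypotheses of Theorem 4(e), with $N'=O(N)$ and $R=O(\log N)$. Computing $\check\Phi$ by FFT takes $O(N\log^2N)$ operations.

Let $[\cdot]_+$ retain strictly positive lags. On strictly causal filters, the map $A\mapsto[A\check\Phi]_+$ is self-adjoint with spectrum in $[c,C]$. Hence the iteration
$$\mathcal P^{(0)}=I,\qquad\mathcal P^{(r+1)}=\mathcal P^{(r)}-C^{-1}[\mathcal P^{(r)}\check\Phi]_+$$
converges geometrically to $\mathcal P$ in $\|\cdot\|_2$. A number of steps independent of $N$ gives the accuracy needed for thresholding. Each step is an FFT multiplication of polynomials of degree $O(N)$. ∎
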